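# FROM SPARSE DISPLACEMENTS TO SLOTS: A SHORT PROOF OF MAX-MASK IDENTIFIABILITY VIA COORDINATE AXES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A max-mask decoder models occlusion by letting one winning slot supply each observed feature. Anonymous (2027) proved that such decoders are identifiable up to a permutation of the slots and a local homeomorphism of each slot, even when the mixing map is only a homeomorphism. That proof finds a dense open set on which the slots are disentangled, and then shows by a long analysis that no point is left out. We prove the same theorem, with the same assumptions and conclusions, without that analysis. Our argument rests on one observation: near any point, moving some learned slots moves at most as many true slots. A homeomorphism with this property sends coordinate axes to coordinate axes, so it acts slot by slot. The only outside results we need beyond elementary arguments are the inverse function theorem and invariance of dimension.

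## 1 INTRODUCTION

Identifiability asks whether observations determine the latent factors that produced them. For arbitrary nonlinear decoders they do not (Hyvärinen & Pajunen, 1999), so positive answers need more structure. Object-centric models provide it by dividing the latents into slots and limiting how the slots combine (Brady et al., 2023; Lachapelle et al., 2023).

Occlusion is difficult for this theory, because a decoder can jump when one object passes in front of another. Theorem 8 of Anonymous (2027) covers this case. With no Jacobian of the mixing map available, the main obstacle is that the assignment of true slots to learned slots might change from place to place. The original proof studies the boundaries between the regions of different assignments. It chooses an extremal boundary point and builds two nearby points that violate injectivity.

Here, we let the assignment vary and track a quantity that does not depend on it, the number of slots that move.

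**The Mechanism.** Let $\varphi$ send learned latents to true latents. At every point, the true slots can be read from the learned slots through some permutation. The equations that express this are closed conditions, and there are finitely many of them. So a permutation that works at a point $y$ close enough to $y^0$ also works at $y^0$. Reading both points through this one permutation gives

$$\#\{i:\varphi_i(y)\ne\varphi_i(y^0)\}\ \le\ \#\{m:y_m\ne y^0_m\}.$$

Near $y^0$, therefore, each learned axis is sent into the union of the true axes. It remains to exclude that an axis bends at $y^0$, and the intermediate value theorem does this.

**Contributions.**

*A pointwise sparsity property.* We derive the inequality above at every point, without first proving disentanglement anywhere (Proposition 5).

*A splitting theorem.* We show that a homeomorphism with this property, in a form that also records block dimensions, is a permuted product on every box (Theorem 6). This statement involves no decoders, and the full identifiability theorem follows from it by gluing (Theorem 7).

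## 2 Background & Literature Review

We use the setting of Anonymous (2027). There are $k$ true and $k$ learned slots, and $[k]:=\{1,\dots,k\}$. True latents are $z=(z_1,\dots,z_k)\in\mathcal Z$ with blocks $z_i\in\mathbb R^{n_i}$. Learned latents are $y=(y_1,\dots,y_k)\in\widehat{\mathcal Z}$ with blocks $y_m\in\mathbb R^{\hat n_m}$. All block dimensions are at least one, $K:=\sum_i n_i$, and both domains have nonempty interiors, written $\mathcal Z^\circ$ and $\widehat{\mathcal Z}^\circ$. A permutation $\pi$ of $[k]$ *preserves dimensions* if $\hat n_{\pi(i)}=n_i$ for all $i$. An *open embedding* is a continuous, injective, open map.

**Definition 1** (Boxes and disentanglement). A *box* is a nonempty product of open intervals contained in $\mathcal Z^\circ$ or in $\widehat{\mathcal Z}^\circ$. We group its factors by block, $N=\prod_iN_i$. A map $h:\mathcal Z^\circ\to\widehat{\mathcal Z}^\circ$ is *block-disentangled on $N$ with $\pi$* if $h_{\pi(i)}(z)=\sigma_i(z_i)$ on $N$ for continuous injections $\sigma_i:N_i\to\mathbb R^{\hat n_{\pi(i)}}$, $i\in[k]$. The union of all such boxes is $D_\pi$.

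**Definition 2** (Support and axes). The *support* of a block vector $v$ is $\operatorname{supp}v:=\{i:v_i\ne0\}$. The *axis through $v$ in direction $i$* is $\{v':\operatorname{supp}(v'-v)\subseteq\{i\}\}$.

An axis has the dimension of its block, and two distinct axes share at most one point.

### 2.1 Literature Review

**Identifiability of slots.** The only earlier proof of Theorem 7 that we know is that of Anonymous (2027), and Section 4 lists what we keep from it. Counting latent dimensions against irreducibility is due to Brady et al. (2023), who treat diffeomorphisms. We phrase the count with bases, since irreducibility is non-separability in the sense of Whitney (1935). Using features as coordinates follows the anchor features of Moran et al. (2021). Lachapelle et al. (2023) and Matthes et al. (2025) also pass from local to global disentanglement by connectedness.

**Sparsity and axes.** Xu et al. (2024) identify linearly mixed latents from a constraint on the number of nonzero coordinates, and show by example that this fails for nonlinear mixing. Their sparsity is measured from one origin, whereas ours holds around every point. Barin-Pacela et al. (2024) recover the structure of an axis-aligned grid from its image under a diffeomorphism.

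**Selections and products.** Comparing the equations active at a point with those active nearby is a standard device for continuous selections (Scholtes, 2012). Splitting a map of products by following its fibres is familiar from geometric rigidity (Kapovich et al., 1998). We borrow these ideas, but use no theorem from the works in this subsection.

## 3 Max Masking and Sparse Displacements

**Definition 3** (Max-mask decoder). Each slot $i$ and feature $l\in[d]$ have a *slot map* $g_{i,l}:\mathbb R^{n_i}\to\mathbb R$ and a *score* $s_{i,l}:\mathbb R^{n_i}\to\mathbb R$. The decoder $f$ is given by

$$W_l(z):=\arg\max_i s_{i,l}(z_i),\qquad f_l(z):=g_{w,l}(z_w)\quad\text{for }w=\min W_l(z).$$

We say that slot $w$ *supplies* feature $l$ at $z$. The learned decoder $\hat f$ is built likewise from $\hat g_{m,l}$ and $\hat s_{m,l}$.

### 3.1 Identifiability of Max-Mask Decoders

**Definition 4** (Ownership). Slot $i$ *owns* the features in

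$$O_i(z):=\{l:W_l(z)=\{i\},\ \nabla g_{i,l}(z_i)\neq0\}.$$

For $l\in O_i(z)$, column $l$ of $G(z)\in\mathbb R^{K\times d}$ has $\nabla g_{i,l}(z_i)$ in block $i$ and zeros elsewhere. All other columns vanish. We write $\operatorname{rank}_zT$ for the rank of the columns indexed by $T\subseteq[d]$.

The assumptions are those of Anonymous (2027), with the same numbers.

**Assumption A1** (Regularity). The true slot maps are $C^1$. The true scores and the learned slot maps are continuous. The learned scores are arbitrary.

**Assumption A2** (Mixing). The decoders satisfy $f=\hat f\circ h$ on $\mathcal Z^\circ$ for a homeomorphism $h:\mathcal Z^\circ\to\widehat{\mathcal Z}^\circ$.

**Assumption A3** (Rank). The matrix $G(z)$ has rank $K$ throughout $\mathcal Z^\circ$.

**Assumption A4** (Irreducibility). On a dense set of $z\in\mathcal Z^\circ$, every partition of any $O_i(z)$ into nonempty sets $T,T'$ satisfies $\operatorname{rank}_zT+\operatorname{rank}_zT'>n_i$.

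**Assumption A5** (Slices). The sets $\{z\in\mathcal Z^\circ:z_i=c\}$ are connected for all $i$ and $c$.

**Assumption A6** (Domain). The set $\mathcal Z^\circ$ is connected.

**Proposition 5** (Sparse learned displacements give sparse true displacements). *Assume A1 to A4 and put $\varphi:=h^{-1}$. Then $\varphi$ has the following property.*

> **(S)** *For every $y^0\in\widehat{\mathcal Z}^\circ$ and every $y$ in some neighbourhood of $y^0$, there is a dimension-preserving permutation $\pi$, which may depend on both points, with*
> $$\operatorname{supp}\big(\varphi(y)-\varphi(y^0)\big)\subseteq\pi^{-1}\big(\operatorname{supp}(y-y^0)\big).$$

The proof is in Appendix B. The decoders play no further role after it.

**Theorem 6** (A homeomorphism with property (S) splits on every box). *Let $\varphi:\widehat{\mathcal Z}^\circ\to\mathcal Z^\circ$ be any homeomorphism with property (S), and let $V\subseteq\widehat{\mathcal Z}^\circ$ be a box. There are a dimension-preserving permutation $\pi$ and open embeddings $\alpha_i:V_{\pi(i)}\to\mathbb R^{n_i}$ such that*

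$$\varphi_i(y)=\alpha_i(y_{\pi(i)})\qquad\text{for all }y\in V,\ i\in[k].$$

The proof is in Appendix C. The fold $(y_1,y_2)\mapsto(\max(y_1,y_2),\min(y_1,y_2))$ shows what must be excluded. It has property (S), yet it bends each axis through the origin by a right angle. Lemma 9 shows that an injective map cannot bend an axis.

**Theorem 7** (Max-mask decoders are identifiable; Anonymous, 2027, Theorem 8). *Assume A1 to A6, and put $C_i:=\{z_i:z\in\mathcal Z^\circ\}$.*

1. *A single permutation $\pi$ satisfies $D_\pi=\mathcal Z^\circ$, and it preserves dimensions.*
2. *There are continuous maps $\sigma_i:C_i\to\mathbb R^{n_i}$ with $h_{\pi(i)}(z)=\sigma_i(z_i)$ on all of $\mathcal Z^\circ$.*
3. *Each $\sigma_i$ is a local homeomorphism, that is, an open embedding near each point of $C_i$.*
4. *If $n_i=1$ or $\mathcal Z^\circ=\prod_jC_j$, then $\sigma_i$ is injective.*

The proof is in Appendix D. It inverts the formulas of Theorem 6 and joins them using A5 and A6.

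### 3.2 Identifiability of Hard-Max Decoders

Taking the scores equal to the slot maps gives $f_l(z)=\max_i g_{i,l}(z_i)$. As in Anonymous (2027, Theorem 9), identifiability of these decoders is thus a case of Theorem 7.

## 4 Comparison with the Original Proof

The original proof uses a generic disentanglement theorem and nine lemmas. Ours uses Proposition 5, Theorem 6 and two lemmas. Table 1 shows which arguments are replaced.

Table 1: The two proofs. Numbers in the middle column refer to Anonymous (2027).

| Task | Original proof | This proof |
|---|---|---|
| Match the slots | Rank bound along affine slices, a finite closed cover, and a two-sided count (Lemma 12, Theorem 7) | Every basis takes $\hat n_m$ features from learned slot $m$ (Lemma 8) |
| Disentangle on a dense set first | Lemma 13, Theorem 7 | Not needed |
| Reach every point | Charts, regions and their closures, and a bad point touched by the fewest regions (Lemmas 14–16, 19) | Two nearby points share a matching (Proposition 5) |
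| Exclude a change of permutation | Switched slots, a line crossing between regions, a second bad point, and a four-point collision (Lemmas 20–22) | Axes cannot bend, by a sign change on one segment (Lemma 9, Theorem 6) |

**What is kept.** From the original proof we keep the agreement equations between true and learned slot maps, the use of owned features as charts, and the final gluing. Our Lemma 8 is a pointwise counterpart of its Theorem 7 and Lemma 16. Its Lemma 20 compares two bad points through a shared permutation, as we do for arbitrary nearby points. Its Lemma 21 also singles out one-dimensional blocks by puncturing them.

**What is cited.** The original proof uses invariance of domain. We need only its consequence, invariance of dimension, and only to compare block sizes. Some such input is unavoidable. Given a homeomorphism $h:\mathbb R^p\to\mathbb R^q$, take $k=1$, let the features be the $p$ coordinates and their sum, and put $\hat g_{1,l}:=g_{1,l}\circ h^{-1}$. Then A1 to A6 hold, and Theorem 7 gives $p=q$.

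## 5 Conclusion

Max-mask identifiability separates into two short arguments. The assumptions on the decoders force the inverse mixing map to keep small sparse displacements sparse, and every homeomorphism with this property acts locally slot by slot. The second argument applies unchanged to any other model for which (S) can be verified.

## AI USE STATEMENT

This paper and its proofs were produced by an AI system. The proofs have not been checked by a proof assistant.

# APPENDICES

## A Standard Results

We cite two classical theorems and prove two elementary facts.

**SR1 (inverse function theorem).** A $C^1$ map $\mathbb R^p\to\mathbb R^p$ whose Jacobian is invertible at a point is an open embedding on a neighbourhood of that point.

**SR2 (invariance of dimension; Brouwer, 1911).** If a nonempty open subset of $\mathbb R^p$ is homeomorphic to an open subset of $\mathbb R^q$, where $p,q\ge0$, then $p=q$.

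**SR3 (factors).** Let $V_m\subseteq\mathbb R^{p_m}$, $m\in[k]$, be nonempty and open. If the product of maps $u_m:V_m\to\mathbb R^{q_m}$ is an open embedding, then so is each $u_m$, and $p_m=q_m$.

*Proof.* Freezing the other blocks shows that $u_m$ is continuous and injective. For open $W\subseteq V_m$, the set $u_m(W)$ is a projection of the open image of $W\times\prod_{\mu\neq m}V_\mu$, so it is open. Now apply SR2. □

**SR4 (constant support).** Let $v$ be a continuous map from a connected space to block vectors. If $|\operatorname{supp}v|$ is constant, then so is $\operatorname{supp}v$.

*Proof.* Nonzero blocks stay nonzero nearby. As their number is fixed, the support is locally constant. □

## B Sparse Displacements

**Overview.** We find a permutation that matches true and learned slot maps at each point, and then use one such permutation at two nearby points. Throughout this appendix A1 to A4 hold and $\varphi=h^{-1}$.

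**Bases give charts.** A *basis at $z$* is a set $B$ of $K$ features whose columns in $G(z)$ are independent. By A3, every independent set of columns extends to a basis. The sets $O_i(z)$ are disjoint, they index all nonzero columns, and the columns of $O_i(z)$ lie in block $i$. Hence $B_i:=B\cap O_i(z)$ has exactly $n_i$ elements. By SR1 there is a box $N$ around $z$ such that each

$$g_{i,B_i}:=(g_{i,l})_{l\in B_i}:N_i\to\mathbb R^{B_i}$$

is an open embedding. So is their product $g_B:N\to\mathbb R^B$.

**Matchings.** Record the equations that hold at $z$ in the finite set

$$E(z):=\{(i,m,l):g_{i,l}(z_i)=\hat g_{m,l}(h_m(z))\}.$$

A *matching at $z$* is a dimension-preserving permutation $\pi$ with $(i,\pi(i),l)\in E(z)$ for all $i$ and all $l\in O_i(z)$.

By A1 and A2, owning a feature and violating an equation are both open conditions. So each $z$ has an open neighbourhood $U(z)\subseteq\mathcal Z^\circ$ such that

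$$O_i(z)\subseteq O_i(z')\quad\text{and}\quad E(z')\subseteq E(z)\qquad\text{for all }z'\in U(z),\ i\in[k].\tag{1}$$

In particular, **a matching at any point of $U(z)$ is a matching at $z$.**

**Lemma 8** (Matchings exist everywhere). *Every $z\in\mathcal Z^\circ$ has a matching.*

*Proof. Step 1, a convenient point.* Choose $z'\in U(z)$ with $|E(z')|$ smallest. By (1), $E$ is constant on the nonempty open set $U(z)\cap U(z')$. This set contains a point where the condition of A4 holds, and a matching there is a matching at $z$. So we may assume that $E$ is constant near $z$ and that the condition of A4 holds at $z$.

*Step 2, every basis takes $\hat n_m$ features from learned slot $m$.* Partition $\bigcup_iO_i(z)$ into sets $T_1,\dots,T_k$, where $T_m$ holds the features that learned slot $m$ supplies at $h(z)$. For $l\in O_i(z)\cap T_m$, A2 gives $(i,m,l)\in E(z)$. As $E$ is constant near $z$,

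$$g_{i,l}(\varphi_i(y))=\hat g_{m,l}(y_m)\qquad\text{for all }y\text{ near }h(z).$$

Let $B$ be any basis at $z$. On a small box $V$ around $h(z)$, the open embedding $g_B\circ\varphi$ is therefore, up to the order of its coordinates, the product of the maps

$$(\hat g_{m,l})_{l\in B\cap T_m}:V_m\to\mathbb R^{B\cap T_m}.$$

SR3 gives

$$|B\cap T_m|=\hat n_m\qquad\text{for every basis }B\text{ at }z\text{ and every }m.\tag{2}$$

*Step 3, no true slot is divided.* A maximal independent subset of $T_m$ extends to a basis, which meets $T_m$ in exactly that subset. So (2) gives $\operatorname{rank}_zT_m=\hat n_m$, and it also gives $\sum_m\hat n_m=K$. The column spans of the $T_m$ together span $\mathbb R^K$ and their dimensions add up to $K$, so their sum is direct.

It follows that the columns of $O_i(z)\cap T_m$ and those of $O_i(z)\setminus T_m$ span subspaces of block $i$ that meet only in $0$. Their ranks add up to at most $n_i$, so by A4 one of the two sets is empty. Thus the nonempty set $O_i(z)$ lies in a single $T_m$, and we call this index $\pi(i)$.

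Now (2) reads $\hat n_m=\sum_{i:\pi(i)=m}n_i$. Since every $\hat n_m\ge1$, the map $\pi:[k]\to[k]$ is onto. So it is a permutation, and $\hat n_{\pi(i)}=n_i$. It is a matching at $z$ because $O_i(z)\subseteq T_{\pi(i)}$. □

### B.1 Proof of Proposition 5

Put $z^0:=\varphi(y^0)$, and take a basis $B$ at $z^0$ with its box $N$. Let $y$ lie in the neighbourhood $h(N\cap U(z^0))$ of $y^0$, and put $z:=\varphi(y)$. By Lemma 8 there is a matching $\pi$ at $z$. By (1) it is also a matching at $z^0$, and slot $i$ owns the features $B_i$ at both points. So if $y_{\pi(i)}=y^0_{\pi(i)}$, then

$$g_{i,l}(z_i)=\hat g_{\pi(i),l}(y_{\pi(i)})=\hat g_{\pi(i),l}(y^0_{\pi(i)})=g_{i,l}(z^0_i)\qquad\text{for all }l\in B_i.$$

Since $g_{i,B_i}$ is injective on $N_i$, this forces $z_i=z_i^0$, which is (S). □

## C Local Disentanglement

**Overview.** An axis of dimension at least two stays connected when a point is removed, so it cannot bend there. Lemma 9 treats the one-dimensional axes. Once axes go to axes, the product formula follows.

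**Lemma 9** (An injection that never increases support size keeps axes straight). *Regard $\mathbb R^r$ as $r$ scalar blocks. Let $u:(-\varepsilon,\varepsilon)^r\to\mathbb R^r$ be continuous and injective, with $|\operatorname{supp}u(t)|\le|\operatorname{supp}t|$ for all $t$. Then $u$ maps each axis through $0$, restricted to the cube, into an axis through $0$.*

*Proof. Step 1, half-axes are permuted.* Removing $0$ from the axes through $0$ leaves $2r$ *half-axes*, both in the cube and in the target. We have $u(0)=0$, so by injectivity $u$ has exactly one nonzero coordinate along any half-axis $H$. By SR4 and the intermediate value theorem, $u(H)$ lies in a single target half-axis. It is connected and has $0$ in its closure, so it contains an initial segment of that half-axis.

By injectivity, different half-axes therefore have different targets, and so all $2r$ targets occur. Hence there is $\delta>0$ such that every $x$ with $\|x\|<\delta$ and $|\operatorname{supp}x|\le1$ is the image of a point with support size at most one. Using injectivity again,

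$$|\operatorname{supp}t|=2\ \text{ and }\ \|u(t)\|<\delta\quad\Longrightarrow\quad|\operatorname{supp}u(t)|=2.\tag{3}$$

*Step 2, opposite halves come from one axis.* Let $H^+$ and $H^-$ be the half-axes sent into the positive and negative halves of target axis $i$. Suppose that they lie on different axes. Choose $t^\pm\in H^\pm$ so close to $0$ that $\|u\|<\delta$ on the segment from $t^+$ to $t^-$. Every interior point of this segment has support size two. By (3) and SR4, $\operatorname{supp}u$ is constant on the interior of the segment. This constant support contains $i$, since $u_i>0$ near $t^+$. But $u_i(t^-)<0$, so $u_i$ vanishes at an interior point, a contradiction.

So $H^+$ and $H^-$ are the two halves of one axis. As $i$ ranges over $[r]$, these pairs exhaust the half-axes of the cube. □

### C.1 Proof of Theorem 6

*Step 1, near each point, axes go into axes.* Fix $y^0\in V$ and $m\in[k]$. Translate so that $y^0=0$ and $\varphi(y^0)=0$, and take an open cube $Q\subseteq V$ centred at $0$ inside the neighbourhood given by (S). Let $L$ be the part in $Q$ of the axis through $0$ in direction $m$. We claim that $\varphi(L)$ lies in one axis.

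If $\hat n_m\ge2$, then $L\setminus\{0\}$ is connected. On this set $|\operatorname{supp}\varphi|=1$, by (S) and injectivity, so SR4 proves the claim.

If $\hat n_m=1$, we use that the permutations in (S) preserve dimensions. Both spaces then have the same number $r$ of scalar blocks. Moreover, $\varphi$ sends points of $Q$ supported on scalar blocks to points supported on scalar blocks, without increasing support size. Lemma 9, applied to this restriction, proves the claim.

*Step 2, the target direction depends only on $m$.* Write the points of $V$ as $(a,c)\in V_m\times V_{-m}$, where $V_{-m}:=\prod_{\mu\ne m}V_\mu$, and fix $c$. By Step 1, $\varphi(\cdot,c)$ sends a neighbourhood of each $a\in V_m$ into an axis. This axis is unique, because $\varphi$ is injective and distinct axes share at most one point. So it is a locally constant function of $a$, and hence constant on the connected set $V_m$. Let $\rho(m,c)$ be its direction.

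Now fix $a\ne a'$ in $V_m$. For every $c$,

$$\operatorname{supp}\big(\varphi(a,c)-\varphi(a',c)\big)=\{\rho(m,c)\}.$$

By SR4 on $V_{-m}$, the index $\rho(m,c)=:\rho(m)$ does not depend on $c$.

*Step 3, the product formula.* By Step 2, changing $y_m$ within $V$ changes only $\varphi_{\rho(m)}$. Any two points of $V$ are joined by changing one block at a time. So if some $i$ were not a value of $\rho$, then $\varphi_i$ would be constant on $V$, which is impossible because $\varphi(V)$ is open. Thus $\rho$ is a permutation. With $\pi:=\rho^{-1}$, the block $\varphi_i(y)$ is a function $\alpha_i$ of $y_{\pi(i)}$ alone. By SR3 each $\alpha_i$ is an open embedding, and $\hat n_{\pi(i)}=n_i$. □

## D From Local to Global

**Overview.** Every point now has a product formula around it. We join these formulas by connectedness, following Anonymous (2027).

### D.1 Proof of Theorem 7

*Step 1, part (1).* By Proposition 5, Theorem 6 applies to $\varphi=h^{-1}$. Given $z^0\in\mathcal Z^\circ$, choose a box $V$ around $h(z^0)$ and a box $N\subseteq\varphi(V)$ around $z^0$. Inverting the formula of Theorem 6 gives

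$$h_{\pi(i)}(z)=\alpha_i^{-1}(z_i)\qquad\text{for all }z\in N,\ i\in[k],\tag{4}$$

where $\pi$ preserves dimensions and each $\alpha_i^{-1}$ is an open embedding on $N_i$.

So the sets $D_\pi$ cover $\mathcal Z^\circ$. They are open, being unions of boxes. They are also disjoint: at a point of $D_\pi$, the index $\pi(i)$ is determined as the only block of $h$ that changes under a small nonzero change of $z_i$. By A6, one $D_\pi$ is all of $\mathcal Z^\circ$, and (4) holds with this $\pi$ around every point.

*Step 2, parts (2) and (3).* Let $c\in C_i$. By (4), $h_{\pi(i)}$ is locally constant on $\{z\in\mathcal Z^\circ:z_i=c\}$. By A5 it takes a single value there, which we call $\sigma_i(c)$. Then $h_{\pi(i)}(z)=\sigma_i(z_i)$ on $\mathcal Z^\circ$. For each box in (4), $\sigma_i$ agrees on $N_i$ with the open embedding $\alpha_i^{-1}$. These open sets $N_i$ cover $C_i$, so $\sigma_i$ is continuous and a local homeomorphism.

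*Step 3, part (4).* Suppose $n_i=1$. By A6, $C_i$ is an interval. If $\sigma_i(c)=\sigma_i(c')$ with $c<c'$, then $\sigma_i$ has a local extremum in $(c,c')$. This is impossible, since a local homeomorphism is an open map.

Suppose instead that $\mathcal Z^\circ=\prod_jC_j$ and $\sigma_i(c)=\sigma_i(c')$. Take two points of $\mathcal Z^\circ$ whose $i$-th blocks are $c$ and $c'$ and whose other blocks agree. By part (2) they have the same image under $h$. As $h$ is injective, $c=c'$. □
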